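# A Short Proof for the Quadratic Knapsack Polytope with Upper Bound Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

Helmberg, Rendl and Weismantel gave a complete linear description of the quadratic knapsack polytope for the constraint that at most two items are selected. We derive their theorem from one classical matrix identity, without case distinctions or polyhedral theory. We also give a short proof of their result that, for linear costs, the semidefinite relaxation with the squared knapsack constraint is strictly better than the linear relaxation whenever the latter has a unique optimum and this optimum is fractional.

**Key words:** Quadratic knapsack problem, upper bound constraints, 0/1 polytopes, diagonally dominant matrices, semidefinite programming.

## 1 Introduction

A quadratic 0/1 problem becomes linear when each product of two variables is given a variable of its own. The difficulty then lies in finding inequalities for the convex hull of the lifted solutions. For the knapsack problem in which at most two items may be chosen, Helmberg, Rendl and Weismantel [3, Theorem 5.5] found all of them. The purpose of this note is to simplify the proof of that theorem.

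For items $N=\{1,\dots,n\}$ with weights $a\in\mathbb N^n$, capacity $b\in\mathbb N$ and costs $C\in\mathbb R^{n\times n}$, the underlying problem is

$$
\begin{array}{lll}
\text{(QK)} & \text{Maximize} & x^tCx\\
& \text{subject to} & a^tx\le b\\
& & x\in\{0,1\}^n.
\end{array}
$$

We write $e_i$ for the unit vectors and $e$ for their sum. The theorem concerns $a=e$ and $b=2$. In terms of the complete graph on $N$, a nonzero solution is then a node or an edge. The lifted space also has one coordinate for each node and one for each edge. In fact the nonzero lifted solutions form a basis of this space, and the theorem follows by writing a point in this basis.

The proof in [3] uses an indirect method of Lovász [7]. It shows, in three cases, that the optimal solutions for any nonzero objective function all satisfy one of the proposed inequalities with equality. This suffices because the inequalities are valid, the polytope has full dimension, and such a polytope is described by its facets. Our proof needs none of these steps and gives both inclusions at once.

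The identity we use is not new. It is the usual decomposition of a nonnegative diagonally dominant matrix, see Barker and Carlson [1] and Kaykobad [4]. It is also a small case of the Möbius inversion used in the study of lift-and-project hierarchies [6, 5]. Chen, Dash and Günlük [2, Lemma 3] describe a different multilinear polytope by recognizing it as a simplex, and Mehrotra [9] studies our polytope for general upper bounds. Our contribution is the observation that the identity alone proves the theorem. We know of no earlier proof along these lines, although so elementary an argument may be folklore. We have not been able to compare with the text of [9] or with the journal version of [3]. Statement numbers refer to the preprint.

Theorem 5.5 is the only result that [3] calls a theorem, but its abstract emphasizes a second one, the comparison of semidefinite and linear bounds in [3, Lemma 2.6]. We therefore prove both. Section 2 treats the comparison. Section 3, which is independent of it, contains the main theorem. Section 4 sums up.

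## 2 The Semidefinite Relaxation

Throughout, $Y=(y_{ij})$ is a real symmetric matrix of order $n$ that stands for $xx^t$, and $y$ is its diagonal.

**The Square Representation.**

Working in the framework of Lovász and Schrijver [8], the authors of [3] square the knapsack constraint and obtain

$$
\begin{array}{lll}
\text{(SQK2)} & \text{Maximize} & \operatorname{tr}(CY)\\
& \text{subject to} & a^tYa\le b^2\\
& & Y-yy^t\succeq 0.
\end{array}
$$

Let $P=\{x\in[0,1]^n : a^tx\le b\}$ be the feasible set of the linear relaxation. It is observed in [3, Lemma 2.1 and Corollary 2.2] that a feasible $Y$ satisfies $a^ty\le b$, and that equality puts $a$ in the null space of $Y-yy^t$. We apply this idea to all inequalities of $P$ simultaneously.

**Lemma 2.1** *If $Y$ is feasible for (SQK2), then $y\in P$. If moreover $y$ is a vertex of $P$, then $y$ is integral.*

**Proof.** The matrix $Z=Y-yy^t$ is positive semidefinite, so

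$$
0\le a^tZa\le b^2-(a^ty)^2,\qquad 0\le e_i^tZe_i=y_i(1-y_i)\quad(i\in N). \tag{1}
$$

Hence $y\in P$. If an inequality of $P$ is tight at $y$, then (1) gives $u^tZu=0$ for its normal vector $u$, and so $Zu=0$. At a vertex these normal vectors span $\mathbb R^n$. Thus $Z=0$, and $y_i(1-y_i)=0$ for all $i$. ■

**Linear Cost Functions.**

**Corollary 2.2** ([3, Lemma 2.6]) *Suppose that $c^tx$ has a unique maximizer $x^*$ on $P$ and that $x^*$ is not integral. Then every optimal solution $Y^*$ of (SQK2) with $C=\operatorname{Diag}(c)$ satisfies $\operatorname{tr}(CY^*)<c^tx^*$.*

**Proof.** A unique maximizer is a vertex. By Lemma 2.1 the diagonal $y^*$ of $Y^*$ therefore lies in $P\setminus\{x^*\}$, and $\operatorname{tr}(CY^*)=c^ty^*<c^tx^*$. ■

The argument in [3] has two further ingredients. It bounds $y_{ij}$ by means of $3\times3$ determinants, and it uses that $x^*$ has exactly one fractional coordinate. Neither is needed here.

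**Remark 2.3** Both statements remain true for several knapsack constraints, provided that each is squared in the semidefinite program. One writes the first part of (1) once for each constraint and leaves the rest unchanged.

## 3 The Upper Bound Two

We now turn to the constraint $e^tx\le2$ and its polytope

$$
\mathcal Q=\operatorname{conv}\{xx^t : x\in\{0,1\}^n,\ e^tx\le 2\}.
$$

Identifying $Y$ with the vector $(y_{ij})_{i\le j}$ gives the polytope of [3, Theorem 5.5].

**The Linear Description.**

**Theorem 3.1** ([3, Theorem 5.5]) *A symmetric matrix $Y$ belongs to $\mathcal Q$ if and only if*

$$
y_{ij}\ge0\quad\text{for all } i<j, \tag{2}
$$

$$
\sum_{j\ne i}y_{ij}\le y_{ii}\quad\text{for all } i\in N, \tag{3}
$$

$$
\sum_{i\in N}y_{ii}-\sum_{i<j}y_{ij}\le1. \tag{4}
$$

**Proof.** Every symmetric $Y$ is a linear combination of the matrices $(e_i+e_j)(e_i+e_j)^t$, $i<j$, and $e_ie_i^t$ in exactly one way, namely

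$$
Y=\sum_{i<j}y_{ij}\,(e_i+e_j)(e_i+e_j)^t+\sum_{i\in N}\Big(y_{ii}-\sum_{j\ne i}y_{ij}\Big)\,e_ie_i^t, \tag{5}
$$

as one sees by comparing first the off-diagonal and then the diagonal entries. By definition, $\mathcal Q$ is the convex hull of these matrices and $0$. So $Y\in\mathcal Q$ if and only if the coefficients in (5) are nonnegative, which is (2) and (3), and their sum $\sum_{i<j}y_{ij}+\sum_i y_{ii}-2\sum_{i<j}y_{ij}$ is at most one, which is (4). ■

The system in [3] also lists $y_{ii}\ge0$, which follows from (2) and (3). No further inequality can be omitted.

**Corollary 3.2** *$\mathcal Q$ is a simplex of dimension $n(n+1)/2$. The slacks of (2), (3) and (4) are its barycentric coordinates, so these inequalities correspond one to one to its facets.*

**Proof.** By (5), $\mathcal Q$ is the convex hull of $0$ and a basis of the space of symmetric matrices. The slacks of (2) and (3) are the weights of the basis elements, and the slack of (4) is the weight left for $0$. ■

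**Example 3.3** Let $n=3$, and let $Y$ have diagonal entries $\frac12$ and off-diagonal entries $f$. In (5) each edge receives weight $f$ and each node weight $\frac12-2f$, which leaves $3f-\frac12$ for the empty solution. Hence $Y\in\mathcal Q$ exactly for $\frac16\le f\le\frac14$.

**Weighted Constraints.**

The statement in [3] prints the constraint as $\sum_i c_iy_{ii}\le2$ without defining the $c_i$. Both the surrounding text and the proof there take $c_i=1$, as we have done. Other weights may require additional equations. For instance, if $c_1=3$, then $e_1e_1^t$ satisfies (2)–(4) but violates the constraint. The next corollary covers, in particular, capacity two with arbitrary positive integer weights.

**Corollary 3.4** *Suppose that any three distinct items have total weight greater than $b$. Then $\operatorname{conv}\{xx^t : x\in\{0,1\}^n,\ a^tx\le b\}$ is described by (2)–(4) together with*

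$$
y_{ii}=0\ \text{ if } a_i>b,\qquad y_{ij}=0\ \text{ if } i<j \text{ and } a_i+a_j>b. \tag{6}
$$

**Proof.** The feasible matrices $xx^t$ are exactly the vertices of $\mathcal Q$ that satisfy (6). All vertices have nonnegative entries. Therefore a convex combination of vertices satisfies (6) if and only if every vertex with positive weight does. Now apply Theorem 3.1. ■

## 4 Conclusions

The theorem of Helmberg, Rendl and Weismantel amounts to a change of basis. Its three classes of inequalities say that the weights of the edges, of the nodes and of the empty solution are nonnegative. Formula (5) thus gives validity, completeness, the facets and an explicit convex decomposition of every point of $\mathcal Q$. Their comparison with the linear relaxation rests on a similarly plain fact: at a vertex of $P$ the tight constraints force $Y=yy^t$.

The proof of Theorem 3.1 does not extend to upper bounds $k$ with $3\le k\le n$. There the nonzero lifted solutions outnumber the coordinates and no longer form a basis.
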